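# SHARP INDEPENDENCE THRESHOLDS FOR SIMULTANEOUS CONFIDENCE BANDS BASED ON DETERMINISTIC DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simultaneous confidence bands of Cai, Liu, Wang and Yang (2019) for mean and variance functions assume independent errors. We determine how far this can be weakened to $k$-wise independence. Under their smoothness, moment and tuning conditions, and for kernels with a Lipschitz derivative, the bands are asymptotically correct for all $k$-wise independent error arrays with a given marginal law if and only if $k/\log n\to\infty$. The worst coverage error is of order $\min\{1,(\log n/k)^{1/2}\}$, up to a vanishing remainder free of $k$. If $k/\log h^{-1}$ tends to a limit in $(0,1)$, where $h$ is the bandwidth, coverage can tend to zero, and we find the exact factor by which the bands must be widened. The counterexamples are strictly stationary sequences whose laws depend on $n$.

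**Key words and phrases:** Coverage error, Gumbel limit, Hermite polynomial, kernel, $k$-wise independence, lower bound.

## 1. Introduction

The critical value of a kernel simultaneous confidence band (SCB) usually comes from a Gumbel limit for the maximal deviation of the estimator. This approach began with Bickel and Rosenblatt (1973) and was applied to equally spaced regression by Eubank and Speckman (1993). Cai, Liu, Wang and Yang (2019), hereafter CLWY, obtained asymptotically correct SCBs for both $m$ and $\sigma^2$ in the model

$$Y_i=m(i/n)+\sigma(i/n)\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

with i.i.d. errors. In their analysis of strata pressure data, they acknowledge that independence cannot be proved, and support it with the autocorrelations of the residuals and of three transformations of them. The population versions of these diagnostics already vanish under pairwise independence. This raises the question of what order of independence the bands need.

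Call the errors *$k$-wise independent* if every $k$ of them are independent. Under the assumptions of Section 2, we find two thresholds for each band. The nominal level is guaranteed asymptotically if and only if $k/\log n\to\infty$. The critical value is correct to first order as soon as $k$ is asymptotically at least $\log h^{-1}$. Below that threshold it must be multiplied by an explicit factor. The lower bounds hold for every admissible marginal law, mean function and variance function.

SCBs for dependent data, such as those of Zhao and Wu (2008) and Liu and Wu (2010), require dependence to decay with the lag. No decay is assumed here. For fixed $k$, even the central limit theorem can fail; see Janson (1988) and Bradley and Pruss (2009).

The closest quantitative work is on pseudorandomness. For one linear form, $k$-wise independent signs give a distribution function within $O(k^{-1/2})$ of that under independence; see Benjamini, Gurel-Gurevich and Peled (2012), Diakonikolas et al. (2010) and Diakonikolas, Kane and Nelson (2010). The bounds of Gopalan et al. (2010) and Klivans, Stavropoulos and Vasilyan (2026) for several forms require an order polynomial in their number, which for an SCB is a power of $n$. O'Donnell, Servedio and Tan (2022) obtain polylogarithmic dependence, but for a specially constructed generator. For a single sum of signs, Derksen et al. (2024) prove lower bounds on the tail that are sharp up to constants in the level.

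Several ideas are borrowed. Our upper bound uses Poisson moments, as Benjamini, Gurel-Gurevich and Peled (2012) did to show that $k\gg\log n$ suffices for the tribes function. Each of their events involves only $O(\log n)$ variables, whereas each exceedance here involves about $nh$. The oscillating density in Lemma A.5 is a smooth analogue of the lattice distributions of Boppana et al. (2019), used by Derksen et al. (2024). To make independence exact, we use a theorem of O'Donnell and Zhao (2018).

Section 2 states the theorems and Section 3 reduces them to five propositions. Section 4 specializes them to the tuning used by CLWY. Proofs are in the Appendix.

## 2. Main Results

Write $L=\log n$. Fix a distribution $F$ with mean 0 and variance 1. For $2\le k\le n$, let $\mathcal Q_n(k)$ be the set of laws of $k$-wise independent vectors $(\varepsilon_1,\ldots,\varepsilon_n)$ with all marginals equal to $F$. Call $Q\in\mathcal Q_n(k)$ *stationary* if it is the law of $n$ consecutive terms of a strictly stationary, $k$-wise independent sequence. The law may depend on $n$. This is unavoidable when $k\to\infty$, since a sequence that is $k$-wise independent for all $k$ is independent.

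### 2.1 SCB for the mean function

Let $\hat m(x)=\sum_iK\{(i/n-x)/h\}Y_i/\sum_iK\{(i/n-x)/h\}$. We assume the following.

(A1) *For an integer $p>1$ and $\theta\in(0,1]$, $m^{(p-1)}$ is $\theta$-Hölder continuous on $[0,1]$. Put $s=p-1+\theta$.*

(A2) *The function $\sigma^2$ is positive and continuously differentiable on $[0,1]$.*

(A3) *For some $\nu>4$, $\int|z|^\nu dF(z)<\infty$.*

(A4) *The kernel $K$ has order $p$, is supported on $[-1,1]$, and has a Lipschitz derivative on $\mathbb R$.*

(A5) *The bandwidth is nonrandom, and $n^{2/\nu-1+c_0}\le h\ll(nL)^{-1/(2s+1)}$ for some $c_0>0$.*

Apart from the Lipschitz condition on $K'$, these follow from (M1), (M2), (M3'), (M4) and (M5) of CLWY. As there, let $v(x)=(nh)^{-1/2}\sigma(x)\|K\|_2$, $C_K=\|K'\|_2^2/\|K\|_2^2$, $a_h=(2\log h^{-1})^{1/2}$ and $q_\alpha=-\log\{-\frac12\log(1-\alpha)\}$. Set

$$M_n=\sup_{x\in[h,1-h]}\frac{|\hat m(x)-m(x)|}{v(x)},\qquad u_\alpha=a_h+a_h^{-1}\Big\{q_\alpha+\frac12\log\frac{C_K}{4\pi^2}\Big\}.$$

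The SCB in Theorem 1 of CLWY is $\hat m\pm u_\alpha v$, and it covers $m$ exactly when $M_n\le u_\alpha$. Let $\rho_n=L^{-1}+(nh^{2s+1}L)^{1/2}$, which tends to zero.

**Theorem 1.** *Under Assumptions (A1)–(A5), for each $\alpha\in(0,1)$ there are $c,C>0$ such that, for all large $n$ and all $2\le k\le n$:*

*(a) every $Q\in\mathcal Q_n(k)$ satisfies*
$$|Q(M_n\le u_\alpha)-(1-\alpha)|\le C(L/k)^{1/2}+C\rho_n;$$

*(b) some stationary $Q\in\mathcal Q_n(k)$ satisfies*
$$Q(M_n\le u_\alpha)\le1-\alpha-c\min\{1,(L/k)^{1/2}\}+C\rho_n.$$

*Hence the SCB is asymptotically correct uniformly over $\mathcal Q_n(k_n)$ if and only if $k_n/\log n\to\infty$.*

The terms of $\rho_n$ come from the slow convergence to the Gumbel law (Hall, 1991) and from the smoothing bias. Both also arise with independent errors.

For $0<\kappa<1$, let $y>1$ solve $1+\log y+1/y=2/\kappa$, and define

$$\Lambda(\kappa)=\tfrac12\kappa^{1/2}\big(y^{1/2}+y^{-1/2}\big).\tag{2.1}$$

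Put $\Lambda(\kappa)=1$ for $\kappa\ge1$. This function is continuous. It exceeds 1 on $(0,1)$ because $y-1/y>2\log y$.

**Theorem 2.** *Under Assumptions (A1)–(A5), let $k_n/\log h^{-1}\to\kappa\in(0,\infty)$.*

*(a) If $\vartheta>\Lambda(\kappa)$, then $\inf_{Q\in\mathcal Q_n(k_n)}Q(M_n\le\vartheta a_h)\to1$.*

*(b) If $\vartheta<\Lambda(\kappa)$, there are stationary $Q_n\in\mathcal Q_n(k_n)$ with $Q_n(M_n\le\vartheta a_h)\to0$.*

Since $u_\alpha\sim a_h$, the factor by which the SCB must be widened is $\Lambda(\kappa)$. The classes $\mathcal Q_n(k)$ decrease in $k$, so the coverage of the original SCB can tend to zero whenever $\limsup k_n/\log h^{-1}<1$. We do not determine the best constants in Theorem 1, or the limiting worst coverage for $1\le\kappa<\infty$.

### 2.2 SCB for the variance function

Let $\hat m_p$ be the least squares spline of order $p$ with $N$ equally spaced interior knots. Let $\hat\sigma^2_{\rm SK}$ be the Nadaraya–Watson smoother of $\{Y_i-\hat m_p(i/n)\}^2$ with kernel $\tilde K$ and bandwidth $\tilde h$. We assume the following.

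(B1) *The function $m$ is $p$ times continuously differentiable on $[0,1]$, with $p>1$.*

(B2) *The function $\sigma^2$ is positive and satisfies (A1) with parameters $p_0,\theta_0$. Put $\tilde s=p_0-1+\theta_0$.*

(B3) *For some $\nu>4$, $\int|z|^{2\nu}dF(z)<\infty$, and $\mu_4=\int z^4dF(z)>1$.*

(B4) *The pair $\tilde K,\tilde h$ satisfies (A4) and (A5) with $p_0,\tilde s$ in place of $p,s$.*

(B5) *The number of knots is nonrandom, and $n^{1/(4p)}\le N\le(n\tilde h)^{1/3}$.*

Apart from the Lipschitz condition, these follow from (E1)–(E7) and (E3') of CLWY with $\beta'=\beta$; their definitions presuppose $\mu_4>1$. The SCB in their Theorem 3 is based on

$$\tilde M_n=\sup_{x\in[\tilde h,1-\tilde h]}\frac{|\hat\sigma^2_{\rm SK}(x)-\sigma^2(x)|}{v_0(x)},\qquad v_0(x)=(n\tilde h)^{-1/2}(\mu_4-1)^{1/2}\sigma^2(x)\|\tilde K\|_2 .$$

**Theorem 3.** *Under Assumptions (B1)–(B5), the conclusions of Theorems 1 and 2 hold with $\tilde M_n,\tilde K,\tilde h,\tilde s$ in place of $M_n,K,h,s$.*

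As in the theorems of CLWY, the scale functions $v$ and $v_0$ are the true ones.

## 3. Error Decomposition

Constants $c,C>0$ may change from line to line, but do not depend on $n$, $k$ or $Q$. An event holds *with high probability* (w.h.p.) if its probability is $1-O(n^{-c})$, uniformly over the laws considered. Throughout, $n$ is large and $c_1>0$ is an arbitrary constant.

### 3.1 Case of the mean function

Assume (A1)–(A5). Put $\ell=nh$, $K_0=K/\|K\|_2$, $\mathcal T=[1,h^{-1}-1]$, and

$$w_i(t)=\ell^{-1/2}K_0(i/\ell-t),\qquad\zeta_n(t)=\sum_iw_i(t)\varepsilon_i,\qquad M_n^0=\sup_{t\in\mathcal T}|\zeta_n(t)|.$$

**Proposition 1.** *If $k\ge c_1L$, then w.h.p. $|M_n-M_n^0|\le C(\ell^{1/2}h^s+n^{-c})$.*

Define $\lambda(u)=C_K^{1/2}(\pi h)^{-1}e^{-u^2/2}$ and $G_h(u)=e^{-\lambda(u)}$. For each fixed $A$, the next two results hold uniformly over $u>0$ with

$$|u^2/2-\log h^{-1}|\le A.\tag{3.1}$$

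In this range $u\asymp L^{1/2}$, $\lambda(u)\asymp1$ and $G_h'(u)\asymp L^{1/2}$.

**Proposition 2.** *Every $Q\in\mathcal Q_n(k)$ satisfies $|Q(M_n^0\le u)-G_h(u)|\le C(L/k)^{1/2}+C/L$.*

**Proposition 3.** *If $k\ge L$, then for each $u$ some stationary $Q\in\mathcal Q_n(k)$ satisfies $Q(M_n^0\le u)\le G_h(u)-c(L/k)^{1/2}+C/L$.*

**Proposition 4.** *For $0<\kappa<1$, the conclusions of Theorem 2 hold with $M_n^0$ in place of $M_n$.*

### 3.2 Case of the variance function

Let $e_i=\sigma(i/n)\varepsilon_i$, and let $\tilde\sigma^2_{\rm K}$ be the infeasible smoother of the $e_i^2$.

**Proposition 5.** *Under Assumptions (B1)–(B5), if $k\ge c_1L$, then w.h.p.*
$$\sup_{x\in[\tilde h,1-\tilde h]}|\hat\sigma^2_{\rm SK}(x)-\tilde\sigma^2_{\rm K}(x)|\le n^{-c}(n\tilde h)^{-1/2}.$$

## 4. Implementation

CLWY use the quartic kernel, whose derivative is Lipschitz. They take $s=\tilde s=2$, bandwidths of order $n^{-1/5}L^{-1/2}$, and cubic splines with $N\asymp n^{1/9}$. For nonrandom choices of these orders, $\rho_n\asymp L^{-3/4}$. The worst coverage error of either band therefore has exact order $(L/k)^{1/2}$ when $L\le k\ll L^{5/2}$.

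The threshold in Theorem 2 is then $k\sim(\log n)/5$. At three quarters, one half and one quarter of this threshold, (2.1) gives widening factors of about 1.10, 1.62 and 8.28.

## Appendix

### A.1. Preliminaries

Note that $\log h^{-1}\asymp L$. Let $\tau=n^{1/\nu+c_0/4}$, and let $\bar\varepsilon_i$ be $\varepsilon_i1(|\varepsilon_i|\le\tau)$ minus its mean. These variables are $k$-wise independent, and

$$|\bar\varepsilon_i|\le2\tau,\qquad\tau\ell^{-1/2}\le n^{-c_0/4},\qquad1-C/\tau\le{\rm var}\,\bar\varepsilon_i\le1.$$

By a union bound, w.h.p.

$$\max_i|\varepsilon_i|\le\tau,\qquad\max_i|\varepsilon_i-\bar\varepsilon_i|\le C\tau^{1-\nu}\le Cn^{-3/4}.\tag{A.1}$$

Call a vector *flat* if it has $O(\ell)$ nonzero entries, each $O(\ell^{-1/2})$. Write $P_0$ for the law of i.i.d. errors.

**Lemma A.1.** *(a) For $a\in\mathbb C^n$ and even $q\le k$, $\|\sum a_i\bar\varepsilon_i\|_q\le C(q^{1/2}\|a\|_2+q\tau\|a\|_\infty)$.*

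*(b) Let $k\ge c_1L$. Over any family of at most $n^C$ flat vectors, $\max|\sum a_i\varepsilon_i|\le CL^{1/2}$ w.h.p. The vectors may also depend on a parameter in an interval of length at most $n$, with Lipschitz constant at most $n^C$.*

**Proof.** The $q$-th moment is the same as under $P_0$, so (a) is the moment form of Bernstein's inequality. For (b), take $q\asymp L$ and use Markov's inequality, a union bound and (A.1). The continuous parameter is handled by a polynomially fine grid and (A.1). ∎

Let $J=\lceil L/h\rceil$, $\omega=(h^{-1}-2)/J\sim1/L$, $t_j=1+j\omega$, and $X_j=\sum_iw_i(t_j)\bar\varepsilon_i$ for $0\le j\le J$. By (A4), $w(t)$ differs from its linear interpolant on this grid by $\omega^2$ times a flat vector. Hence, for $k\ge c_1L$, w.h.p.

$$\big|M_n^0-\max_j|X_j|\big|\le CL^{-3/2}.\tag{A.2}$$

**Lemma A.2.** *There is $c_2>0$ with the following property. Let $k\in[L,L^3]$ be even and $W=\sum a_i\bar\varepsilon_i$, where $a\in\mathbb C^n$, $\|a\|_2^2\le c_2k$ and $\|a\|_\infty\le L^2\ell^{-1/2}$. Suppose that $|{\rm Re}\,W|\le k$ on an event $\mathcal G$ with $Q(\mathcal G^c)\le e^{-k}$. Then*

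$$\Big|{\rm E}_Q(e^W1_{\mathcal G})-\exp\Big(\tfrac12\sum a_i^2\Big)\Big|\le Cn^{-c}\exp\big(\tfrac12\|{\rm Re}\,a\|_2^2\big).$$

**Proof.** Let $d=k/2$ and $\Pi=\sum_{j<d}W^j/j!$. Then $|e^W-\Pi|\le e^{|{\rm Re}\,W|}|W|^d/d!$. Lemma A.1 gives $\|W\|_{2j}\le C(c_2kj)^{1/2}$ for $j\le d$. For small $c_2$, therefore, under both $Q$ and $P_0$,

$$\big\||W|^d/d!\big\|_2\le e^{-2k},\qquad\|\Pi\|_2\le\sum_j\frac{(Cc_2k)^{j/2}}{(j!)^{1/2}}\le2e^{k/4}.$$

The Cauchy–Schwarz inequality gives $|{\rm E}_Q(e^W1_{\mathcal G})-{\rm E}_Q\Pi|\le3e^{-k/4}$. Also ${\rm E}_Q\Pi={\rm E}_{P_0}\Pi$.

For $|z|\tau\le1$, we have $\log{\rm E}e^{z\bar\varepsilon_1}=z^2/2+O(|z|^2/\tau+|z|^3)$. Thus ${\rm E}_{P_0}e^W=\exp\{\frac12\sum a_i^2+O(n^{-c})\}$. The same expansion for $\pm2\,{\rm Re}\,W$ gives $\|e^{|{\rm Re}\,W|}\|_2\le Ce^{c_2k}$ under $P_0$. Hence $|{\rm E}_{P_0}(e^W-\Pi)|\le Ce^{-k}$, and the lemma follows. ∎

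**Lemma A.3.** *(Selberg; see Vaaler, 1985.) For $z,T>0$ there are continuous integrable functions $s_z^\pm$, with Fourier transforms supported in $[-T,T]$, such that $s_z^-\le1_{(0,z)}\le1_{[0,z]}\le s_z^+$ and $\int s_z^\pm=z\pm2\pi/T$.*

These functions depend continuously on $z$. Fourier inversion gives $s_z^+-s_z^-\le4$, so $|s_z^\pm|\le5$.

The remaining lemmas serve the lower bounds. Let $k\le L^3$ and $r=\lceil L^4\rceil$. Let $\mathcal Z$ be the set of laws of $k$-wise independent vectors $Z\in\mathbb R^r$ with $N(0,1)$ marginals, and put $\bar Z=r^{-1/2}\sum_jZ_j$. The standard normal density and measure are $\phi$ and $\Phi$.

**Lemma A.4.** *Let $Z\sim N(0,I_r)$, and let $g\ge-1$ be bounded with ${\rm E}g(\bar Z)=0$. Let $\varsigma_j$ be i.i.d. signs with mean $\rho\in(0,1)$, independent of $Z$, and put $\bar Z'=r^{-1/2}\sum\varsigma_jZ_j$. The law with density $1+g(\bar Z)$ relative to $N(0,I_r)$ is within total variation distance*

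$$2(e\rho^{-1/2})^k\{{\rm E}g(\bar Z)g(\bar Z')\}^{1/2}$$

*of a member of $\mathcal Z$.*

**Proof.** Theorem 1.1 of O'Donnell and Zhao (2018) states that a density $f$ relative to the uniform law on $\{-1,1\}^r$ is within total variation distance $e^k\{\sum_{1\le|S|\le k}\hat f(S)^2\}^{1/2}$ of a $k$-wise uniform density. Here $\hat f(S)$ are the Walsh coefficients.

Given the magnitudes $a=(|Z_j|)_j$, regard $g(\bar Z)$ as a function $g_a$ of the signs. Let $D_a^2=\sum_{|S|\le k}\hat g_a(S)^2$. The mean of $1+g_a$ differs from 1 by at most $D_a$. Applying the theorem to $1+g_a$ divided by its mean gives a $k$-wise uniform density $\chi_a$ with

$$\|1+g_a-\chi_a\|_1\le(2e^k+1)D_a.$$

If that mean is zero, $\chi_a=1$ satisfies the same bound. For a measurable choice, take the $L^1$-nearest such density of least $L^2$ norm.

Draw independent half-normal magnitudes, and then signs from $\chi_a$. The resulting law lies in $\mathcal Z$. Finally,

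$${\rm E}D_a^2\le\rho^{-k}{\rm E}\sum_S\rho^{|S|}\hat g_a(S)^2=\rho^{-k}{\rm E}g(\bar Z)g(\bar Z').\qquad∎$$

Given the $\varsigma_j$, the pair $(\bar Z,\bar Z')$ is standard bivariate normal with correlation $\bar\varsigma=r^{-1}\sum\varsigma_j$.

**Lemma A.5.** *Let $L\le k\le L^3$ and $\Delta=(A_0k^{1/2})^{-1}$, where $A_0$ is a large absolute constant. For a compact interval $I$, put $I_\Delta=\{z:[z-\Delta,z+\Delta]\subset I\}$. There is a law in $\mathcal Z$, depending measurably on $I$, under which*

$$P(\bar Z\in I)\le0.99\,\Phi(I)+0.01\,\Phi(I_\Delta)+n^{-2}.$$

**Proof.** If $I$ is empty or a point, use $N(0,I_r)$. Otherwise let $I=[z_1,z_2]$ and $T_0=1/\Delta$. Let $T$ be the least number at least $T_0$ for which $T|I|$ is an odd multiple of $\pi$. Then $T\le T_0+2\pi/|I|$, so $1/T\ge\min(\Delta,|I|)/8$. Let $g$ be $-\frac12\sin\{T(z-z_1)\}$ minus its Gaussian mean. That mean is at most $e^{-T^2/2}$ in absolute value.

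For $z\ge0$, two integrations by parts give

$$\int_z^\infty e^{{\rm i}Ty}\phi(y)\,dy={\rm i}T^{-1}e^{{\rm i}Tz}\phi(z)+O\{T^{-2}(1+|z|)\phi(z)+e^{-T^2/2}\}.$$

For $z<0$ the same formula follows by integrating over the complementary half-line. If $|z|\le cT_0$, the first error term is at most $\phi(z)/(2T)$. Otherwise it is $O(e^{-cT_0^2})$. Since $e^{{\rm i}T(z_2-z_1)}=-1$,

$$\int_Ig\phi\le-\frac{\phi(z_1)+\phi(z_2)}{4T}+Ce^{-cT_0^2}.$$

For $|y-z|\le\Delta$ we have $\phi(y)\le e\phi(z)+e^{-cT_0^2}$. Therefore

$$\Phi(I\setminus I_\Delta)\le e\min(\Delta,|I|)\{\phi(z_1)+\phi(z_2)\}+Ce^{-cT_0^2}.$$

As $32e<100$, it follows that $\int_Ig\phi\le-0.01\,\Phi(I\setminus I_\Delta)+n^{-3}$ for large $A_0$.

Apply Lemma A.4 with $\rho=1/4$. The normal characteristic function and Hoeffding's inequality give

$${\rm E}g(\bar Z)g(\bar Z')\le{\rm E}e^{-T^2(1-|\bar\varsigma|)}\le e^{-T_0^2/2}+2e^{-r/32}.$$

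Since $r\ge kL$, the total variation error is at most $n^{-3}$ for large $A_0$. ∎

For $x=d^{1/2}(y^{1/2}+y^{-1/2})$ with $y\ge1$, define $\Psi_d(x)=d(1+\log y+1/y)$. This function is continuous in $(d,x)$ and strictly increasing in $x$. For $b>0$ and $0<\kappa<1$,

$$\Psi_{bd}(b^{1/2}x)=b\Psi_d(x),\qquad\Psi_{\kappa/2}\{2^{1/2}\Lambda(\kappa)\}=1.\tag{A.3}$$

**Lemma A.6.** *If $k/\log h^{-1}\to\kappa\in(0,1)$ and $1<\vartheta<\Lambda(\kappa)$, some law in $\mathcal Z$ satisfies $P(\bar Z\ge\vartheta a_h)\ge h^{1-c}$.*

**Proof.** Choose $\kappa'\in(\kappa,1)$ with $\Lambda(\kappa')>\vartheta$. Put $d=\lceil\kappa'\log h^{-1}/2\rceil$ and $x_0=\vartheta a_h$. Then $x_0>2d^{1/2}$, and (A.3) gives $\Psi_d(x_0+1)\le(1-c)\log h^{-1}$.

We first derive a weighted inequality of the type in Mhaskar and Saff (1984). Let $\Pi$ be a polynomial of degree at most $2d$. Put $f(x)=\Pi(x)e^{-x^2/2}$, and let $f_*$ be the maximum of $|f|$ on $[-2d^{1/2},2d^{1/2}]$. With $x=d^{1/2}(z+1/z)$, the function

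$$\Pi(x)z^{-2d}\exp\{-d(1+z^{-2})\}$$

is analytic on $|z|\ge1$, including infinity. Its modulus on $|z|=1$ is $|f(x)|$, so it is bounded by $f_*$. Taking $z$ real gives

$$|\Pi(x)|\le f_*e^{\Psi_d(x)},\qquad x\ge2d^{1/2}.$$

For complex $x$ the same bound reads $|f(x)|\le f_*|z|^{2d}\exp\{d\,{\rm Re}(z^{-2}-z^2)/2\}$. Within distance $d^{-2}$ of the interval we have $|z|\le1+Cd^{-5/4}$, and so $|f|\le2f_*$. Cauchy's estimate gives $|f'|\le2d^2f_*$ on the interval. Hence $f_*\le Cd^2\int|\Pi|\phi$, and

$$\Big|\int_{x_0}^{x_0+1}\Pi\Big|\le B\int|\Pi|\phi,\qquad B=Cd^2e^{\Psi_d(x_0+1)}\le h^{-1+c}.$$

By the Hahn–Banach theorem there is a function $\chi$ with $|\chi|\le B$ and $\int\Pi\chi\phi=\int_{x_0}^{x_0+1}\Pi$ for all such $\Pi$. Set $g=B^{-1}(1_{[x_0,x_0+1]}/\phi-\chi)$. Then $|g|\le n^C$ and $(1+g)\phi\ge B^{-1}1_{[x_0,x_0+1]}$. Moreover, $g$ is orthogonal in $L^2(\Phi)$ to all polynomials of degree at most $2d$.

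Apply Lemma A.4 with $\rho=1/L$. We have $\|\bar\varsigma\|_{2d}\le\rho+C(d/r)^{1/2}\le2\rho$. Expansion of $g$ in Hermite polynomials gives

$${\rm E}g(\bar Z)g(\bar Z')\le n^C{\rm E}|\bar\varsigma|^{2d}\le n^C(2\rho)^{2d}.$$

Since $k,d=O(L)$ and $d-k/2\ge cL$, the total variation error is at most $n^CL^{-(d-k/2)}\le n^{-3}$. This is negligible compared with $B^{-1}$. ∎

We next assemble such vectors into a stationary sequence. Put $r'=\lceil L^5\rceil$, $\ell_0=\lceil4\ell/(rr')\rceil$ and $\ell'=rr'\ell_0\sim4\ell$. Let $U$ be uniform on $\{0,\ldots,2\ell'-1\}$.

- The *blocks* are $B=b+\{1,\ldots,\ell'\}$ for $b\in U+2\ell'\mathbb Z$.
- Each block and each gap between blocks is divided into consecutive *groups* of $\ell_0$ indices.
- *Class* $j$ of a block is the union of its groups whose position is congruent to $j$ modulo $r$.
- The *window* of $t\in\mathbb R$ is $[\ell(t-1),\ell(t+1)]$. It meets at most one block.

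Let $\psi$ be either the constant 1 or $K_0(\cdot-2)$. Let $\psi_B$ have entries $\psi\{(i-b)/\ell\}$ on $B$ and zero elsewhere. Let $\psi_{B,j}$ be its restriction to class $j$, scaled to unit length. An i.i.d. $N(0,1)$ sequence $\xi$, independent of $U$, has the orthogonal decomposition

$$\xi=\xi^\perp+\sum_B\sum_{j=1}^rZ_{B,j}\psi_{B,j}.\tag{A.4}$$

Given $(U,\xi^\perp)$, redraw the vectors $Z_B$ independently from laws in $\mathcal Z$. The law for $B$ may be any fixed measurable function of $(\xi^\perp_{b+i})_{i\in\mathbb Z}$. Define the new $\xi$ by (A.4), and set

$$a_B(t)=\frac{\langle w(t),\psi_B\rangle}{\|\psi_B\|_2},\qquad\tilde\zeta(t)=\langle w(t),\xi^\perp\rangle+\sum_Ba_B(t)\bar Z_B.$$

**Lemma A.7.** *For every such rule, w.h.p. $\sup_{\mathcal T}|\langle w(t),\xi\rangle-\tilde\zeta(t)|\le L^{-2}/2$. On an extension of the probability space there is a strictly stationary, $k$-wise independent sequence $(\varepsilon_i)$ with marginal $F$ such that w.h.p. $\sup_{\mathcal T}|\zeta_n-\tilde\zeta|\le L^{-2}$.*

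**Proof.** Each class has $r'\ell_0$ elements, and two classes of a block differ by a shift of at most $r\ell_0$. Thus, for Lipschitz $f$,

$$\frac1\ell\sum_{i\in\text{class }j}f(i/\ell)=\frac1r\Big\{\frac1\ell\sum_{i\in B}f(i/\ell)+O(1/r')\Big\}.$$

Applying this to the inner product and to the normalizing constant gives $\langle w(t),\psi_{B,j}\rangle=r^{-1/2}\{a_B(t)+O(1/r')\}$. Each $Z_{B,j}$ is standard normal, so w.h.p. all those involved are $O(L^{1/2})$. The first difference is therefore $O\{(rL)^{1/2}/r'\}=O(L^{-5/2})$.

Fix $U$. Any $k$ groups involve at most $k$ of the $Z_{B,j}$, and these are i.i.d. $N(0,1)$ given $\xi^\perp$. Hence all the $\xi_i$ in those groups are jointly i.i.d. $N(0,1)$.

Theorem 4 of Komlós, Major and Tusnády (1976), quoted as Lemma A.1 by CLWY, applies with $H(x)=x^\nu$, because $\ell_0^{1/\nu}<\tau\ll\ell_0^{1/2}$. It couples $\ell_0$ i.i.d. variables of law $F$ with $\ell_0$ i.i.d. standard normal variables so that all partial sums differ by at most $\tau$, except with probability $C\ell_0\tau^{-\nu}$. Given $(U,\xi)$, draw the errors from the conditional law in this coupling, independently across groups.

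The errors are $k$-wise independent with marginal $F$ for every value of $U$. Averaging over $U$ makes them stationary. The couplings on $\{1,\ldots,n\}$ all succeed except with probability $Cn\tau^{-\nu}=O(n^{-c})$. Summation by parts over the $O(rr')$ groups meeting a window then gives

$$|\zeta_n(t)-\langle w(t),\xi\rangle|\le Crr'\tau\ell^{-1/2}\le n^{-c}.\qquad∎$$

### A.2. Proofs of the Propositions and Theorems

**Proof of Proposition 1.** Let $t=x/h\in\mathcal T$. Riemann sum approximation and Taylor's formula give

$$\ell^{-1}\sum_iK(i/\ell-t)=1+O(\ell^{-1}),\qquad\ell^{-1}\sum_iK(i/\ell-t)\{m(i/n)-m(x)\}=O(h^s+\ell^{-1}).$$

The stochastic part of the numerator of $\hat m$, divided by $\ell v(x)$, is

$$\zeta_n(t)+\sum_iw_i(t)\{\sigma(i/n)/\sigma(x)-1\}\varepsilon_i.$$

The last coefficient vector is $h$ times a flat vector. By Lemma A.1(b), w.h.p. the two terms are uniformly $O(L^{1/2})$ and $O(hL^{1/2})$. ∎

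**Proof of Proposition 2.** The claim is trivial for $k=O(L)$, and $\mathcal Q_n(k)$ decreases in $k$. We may thus take $k$ even with $C_1L\le k\le L^3$, where the large constant $C_1$ is chosen last. Put $\delta=(L/k)^{1/2}\ge1/L$ and $R=\lceil\log\delta^{-1}\rceil$. Then $R\delta$ is as small as we please, and $L^{CR}=n^{o(1)}$. By (A.2), after enlarging $A$, it suffices to prove

$$Q\big(\max_j|X_j|\le u\big)=G_h(u)+O(\delta).\tag{A.5}$$

For $0<j<J$, let $D_j^\pm=(X_j-X_{j\pm1})/\omega$ and $\Gamma_j=(D_j^++D_j^-)/\omega$. These forms have flat coefficient vectors. For a sign $\varsigma$, call $(j,\varsigma)$ a *peak* if

$$\varsigma X_j>u,\qquad0<\varsigma D_j^-\le L,\qquad0\le\varsigma D_j^+\le L.$$

Call $j,j'$ *separated* if $|t_j-t_{j'}|>3$. Let $\mathcal G$ be the event that all $|X_j|$ and $|\Gamma_j|$ are at most $C_2k^{1/2}$. For large $C_2$, Lemma A.1(a) with $q=k$ gives $Q(\mathcal G^c)\le e^{-k}$.

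*Step 1: a Gaussian peak.* Let $\varrho(t)=\int K_0(z)K_0(z+t)\,dz$. By (A4), $\varrho$ has four continuous derivatives, $-\varrho''(0)=C_K$, and $|\varrho(t)|<1$ for $t\ne0$. Also

$$\langle w(t),w(t')\rangle=\varrho(t-t')+O(1/\ell).\tag{A.6}$$

Let $P^*$ and ${\rm E}^*$ refer to centered Gaussian $X_j$ with covariance $\varrho(t_j-t_{j'})$. Fix $j$ and omit it from the notation. Under $P^*$, the variable $D=(D^--D^+)/2$ is independent of $(X,\Gamma)$ and has variance $C_K+O(\omega^2)$. Moreover, $D^\pm=\omega\Gamma/2\mp D$, and $\Gamma$ equals $\{C_K+O(\omega^2)\}X$ plus an independent centered normal variable of bounded variance.

The peak probability $\gamma$ equals $P^*(X>u,|D|\le\omega\Gamma/2)+O(e^{-cL^2})$. Integrating out $D$ gives

$$\gamma=\frac{\omega\{1+O(\omega^2)\}}{(2\pi C_K)^{1/2}}{\rm E}^*(\Gamma_+;X>u)+O\{\omega^3u^2\phi(u)\}=\omega\Big(\frac{C_K}{2\pi}\Big)^{1/2}\phi(u)\{1+O(1/L)\}.$$

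Consequently,

$$\gamma\asymp u^{-2}e^{-u^2/2},\qquad2(J-1)\gamma=\lambda(u)\{1+O(1/L)\}.\tag{A.7}$$

*Step 2: separated peaks.* We show that for $1\le q\le2R$ and peak events $E_1,\ldots,E_q$ at pairwise separated indices,

$$|Q(E_1\cap\cdots\cap E_q)-\gamma^q|\le C^q\delta\gamma^q.\tag{A.8}$$

Take $T=c_3(k/q)^{1/2}$ in Lemma A.3, with $c_3$ small. For large $C_1$ we have $T\ge u$. Define

$$f^\pm=\int_0^\infty ue^{-uz}s_z^\pm\,dz,\qquad f^\circ=f^+-f^-,\qquad b^+=s_L^+,\qquad b^\circ=s_L^+-s_L^-.$$

Then $f^-(y)\le e^{-uy}1(y>0)\le f^+(y)$, $\int f^+\le C/u$, and $\int f^\circ=\int b^\circ=4\pi/T$. For a peak event $E$ with positive sign, put

$$V=e^{u(X-u)}f^+(X-u)b^+(D^-)b^+(D^+),$$
$$V'=e^{u(X-u)}\big[f^\circ(X-u)b^+(D^-)b^+(D^+)+5f^+(X-u)\{b^\circ(D^-)+b^\circ(D^+)\}\big].$$

For the negative sign, negate the three forms. Telescoping the product gives $0\le V-1_E\le V'$. Telescoping again gives

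$$\prod_lV_l-\sum_lV_l'\prod_{l'\ne l}V_{l'}\le\prod_l1_{E_l}\le\prod_lV_l.\tag{A.9}$$

Under $P^*$, $D$ has a bounded density, so

$${\rm E}^*\{b^\circ(D^\pm)\mid X,\Gamma\}\le C/T,\qquad{\rm E}^*\{b^+(D^-)b^+(D^+)\mid X,\Gamma\}\le C(\omega|\Gamma|+1/T).$$

Also ${\rm E}^*(|\Gamma|\mid X=u+y)\le C(u+|y|)$ and $e^{uy}\phi(u+y)=e^{-u^2/2}\phi(y)$. Therefore

$${\rm E}^*V'\le Ce^{-u^2/2}\Big\{\frac{\omega u+1/T}{T}+\frac1{uT}\Big\}\le C\gamma u/T\le Cq^{1/2}\delta\gamma\le\gamma.$$

We have $\gamma\le{\rm E}^*V\le\gamma+{\rm E}^*V'$, and separated indices are independent under $P^*$. Thus both outer members of (A.9) have $P^*$-expectation within $C^q\delta\gamma^q$ of $\gamma^q$.

It remains to transfer these expectations to $Q$. By Fourier inversion, each product of $V$ and $V'$ factors in (A.9) equals $e^{-qu^2}\int e^{W_\beta}d\mu(\beta)$. Here $\mu$ is a complex measure on $[-T,T]^{3q}$ of total variation at most $L^{Cq}$, and

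$$W_\beta=\sum_{l=1}^q\varsigma_l\{(u+{\rm i}\beta_{l1})X_{j_l}+{\rm i}\beta_{l2}D_{j_l}^-+{\rm i}\beta_{l3}D_{j_l}^+\}.$$

The $q$ summands involve disjoint sets of errors. Hence the coefficient vector $a$ of $W_\beta$ satisfies

$$\|a\|_2^2\le CqT^2\le c_2k,\qquad\|a\|_\infty\le L^2\ell^{-1/2},\qquad\|{\rm Re}\,a\|_2^2=qu^2+o(1).$$

On $\mathcal G$, $|{\rm Re}\,W_\beta|\le Cq\delta k\le k$. By (A.6), $\sum a_i^2={\rm E}^*W_\beta^2+O(n^{-c})$. Lemma A.2 shows that the $Q$-expectation of each product on $\mathcal G$ differs from its $P^*$-expectation by at most

$$L^{Cq}n^{-c}e^{-qu^2/2}\le n^{-c/2}\gamma^q.$$

Finally, $Q(\mathcal G^c)\le e^{-k}\le n^{-1}\gamma^q$ for large $C_1$. This proves (A.8).

Let $S_q$ count the $q$-element sets of pairwise separated peaks, with $S_0=1$. There are $\{2(J-1)\}^q\{1+O(q^2h)\}/q!$ possible sets. By (A.7) and (A.8),

$$|{\rm E}_QS_q-\lambda(u)^q/q!|\le C^q\delta/q!,\qquad q\le2R.\tag{A.10}$$

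*Step 3: close peaks.* Let $X'$ be a combination, with bounded coefficients, of at most two of the forms $X_j,\Gamma_j$. Suppose its $P^*$-variance is at most a constant $v_*>0$. For $0<x\le2u$, Markov's inequality and Lemma A.2 with $W=xX'/v_*$ give

$$Q(X'>x,\mathcal G)\le Ce^{-x^2/(2v_*)}.\tag{A.11}$$

Choose $t_*>0$ such that $\varrho>0$ and $-\varrho''\ge C_K/2$ on $[-2t_*,2t_*]$. Consider peaks $(j,\varsigma)$ and $(j',\varsigma')$ with $j<j'$ that are not separated.

If their signs differ, or if $t_{j'}-t_j>t_*$, then $\varsigma X_j+\varsigma'X_{j'}$ exceeds $2u$ and has $P^*$-variance at most $4-c$.

Otherwise, the increments of $\varsigma X$ pass from nonpositive to positive between the peaks. Thus $\varsigma\Gamma_l<0$ for some $j<l<j'$, and $\varsigma(X_j-c_4\Gamma_l)>u$ for every $c_4>0$. For a small fixed $c_4$, this form has $P^*$-variance at most $1-c_4C_K+Cc_4^2\le1-c$.

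There are $O(L^2/h)$ forms of these two kinds. By (A.11), each exceeds its level on $\mathcal G$ with probability $O(h^{1+c})$. Let $\mathcal B$ be the event that two distinct peaks are not separated, or $\max(|X_0|,|X_J|)>u$, or some $|D_j^\pm|>L$. Using (A.11) and Lemma A.1 for the last two possibilities, we obtain $Q(\mathcal B)=O(n^{-c})$.

*Step 4: inclusion–exclusion.* Let $\mathcal N$ be the number of peaks. Outside $\mathcal B$, we have $S_q=\binom{\mathcal N}q$. Also $\max|X_j|>u$ exactly when $\mathcal N>0$, as is seen by taking the first maximizing index. Bonferroni's inequalities give

$$\Big|Q(\max|X_j|\le u)-\sum_{q<R}(-1)^q{\rm E}_QS_q\Big|\le{\rm E}_QS_R+2\sum_{q<R}{\rm E}_Q(S_q1_{\mathcal B}).$$

Let $\mathcal N'$ be the largest number of pairwise separated peaks. Then $\mathcal N\le CL\mathcal N'$ and $\binom{\mathcal N'}{2q}\le S_{2q}$. For $1\le q<R$, it follows that

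$${\rm E}_QS_q^2\le{\rm E}_Q\mathcal N^{2q}\le(CLq)^{2q}(1+{\rm E}_QS_{2q})=n^{o(1)}.$$

By the Cauchy–Schwarz inequality, the terms involving $\mathcal B$ total $O(n^{-c})$. The errors in (A.10) sum to $O(\delta)$. Both ${\rm E}_QS_R$ and the remainder of the series for $e^{-\lambda(u)}$ are at most $C^R/R!=O(e^{-R})=O(\delta)$. This proves (A.5). ∎

**Proof of Proposition 3.** For $k>L^3$, use independent errors and Proposition 2. For $L\le k\le L^3$, use Lemma A.7 with $\psi=1$. Put $u_1=u+L^{-2}$, $u_2=u+2L^{-2}$, and

$$I_B=\{z:|\langle w(t),\xi^\perp\rangle+a_B(t)z|\le u_1\text{ for all }t\in\mathbb R\text{ whose window meets }B\}.$$

If the window of $t$ lies within $B$, then $a_B(t)\sim(2\|K\|_2)^{-1}$, so $a_B(t)\ge a_0=(3\|K\|_2)^{-1}$. Thus $I_B$ is a compact interval, possibly empty. Draw $Z_B$ from the law that Lemma A.5 assigns to $I_B$. This rule is translation invariant. Let $Q$ be the resulting law of the errors.

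Call $B$ *interior* if all $t$ whose windows meet $B$ belong to $\mathcal T$. Remove from $\mathcal T$ the points whose windows meet other blocks. The remaining set contains $\mathcal T'=[10,h^{-1}-10]$. On this set, the condition $|\tilde\zeta|\le u_1$ consists of a condition on $(U,\xi^\perp)$ and the conditions $\bar Z_B\in I_B$ for interior $B$. The latter are conditionally independent.

Bound each conditional probability by Lemma A.5. The terms $n^{-2}$ contribute at most $1/n$ to the product. The remaining product is a probability in the following experiment: $\xi$ is i.i.d. normal, each block is marked independently with probability $0.01$, and $I_B$ is replaced by $(I_B)_\Delta$ on marked blocks.

The condition $\bar Z_B\in(I_B)_\Delta$ means that $|\tilde\zeta(t)|+\Delta|a_B(t)|\le u_1$ whenever the window of $t$ meets $B$. Applying Lemma A.7 in both experiments gives

$$Q(M_n^0\le u)\le P\Big\{|\langle w(t),\xi\rangle|+\Delta\sum_{B\text{ marked}}|a_B(t)|\le u_2\text{ for all }t\in\mathcal T'\Big\}+O(n^{-c}).$$

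On the right, $\xi$, $U$ and the marks are independent.

Let $M'$ be the maximum of $|\langle w(t),\xi\rangle|$ on $\mathcal T'$, first attained at $\hat t$. Given $\xi$, the window of $\hat t$ lies within a block with probability $1/4+o(1)$. It therefore lies within a marked block with probability at least $1/500$. Hence

$$Q(M_n^0\le u)\le\tfrac{499}{500}P(M'\le u_2)+\tfrac1{500}P(M'\le u_2-a_0\Delta)+O(n^{-c}).$$

The set $\mathcal T\setminus\mathcal T'$ contains $O(L)$ grid points. By the interpolation bound behind (A.2), the Gaussian maximum there exceeds $u-1$ with probability $O(n^{-c})$. Proposition 2 with $F=N(0,1)$ and $k=n$ now shows that the two probabilities are $G_h(u)+O(1/L)$ and $G_h(u-a_0\Delta)+O(1/L)$. Since $u\Delta=O(1)$,

$$G_h(u)-G_h(u-a_0\Delta)\ge cL^{1/2}\Delta\ge c(L/k)^{1/2}.\qquad∎$$

**Proof of Proposition 4.** (a) Let $d=\lfloor k/2\rfloor$, and let $H_d$ be the Hermite polynomial of degree $d$, normalized in $L^2(\Phi)$. We use three classical facts.

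- Its leading coefficient is $(d!)^{-1/2}$ and its zeros lie in $[-2d^{1/2},2d^{1/2}]$.
- For real $x$, $H_d(x)^2\le e^{x^2/2}$ (Indritz, 1961).
- If $x/d^{1/2}$ tends to a finite limit greater than 2, then $\log H_d(x)^2=\Psi_d(x)+o(d)$. This follows from the Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9).

Bernstein's inequality gives $P_0(|X_j|>x)\le Ce^{-x^2/2}$ for $0\le x\le L$. Integrating and using the second fact gives ${\rm E}_{P_0}\{H_d(X_j)^2;|X_j|\le L\}\le CL^2$. The first fact and Lemma A.1(a), applied to $P_0$, give ${\rm E}_{P_0}H_d(X_j)^4\le C^d$. The contribution from $|X_j|>L$ is therefore at most $C^de^{-L^2/4}=o(1)$. As $2d\le k$,

$${\rm E}_QH_d(X_j)^2={\rm E}_{P_0}H_d(X_j)^2\le CL^2.$$

Take $\Lambda(\kappa)<\vartheta'<\vartheta$ and $x=\vartheta'a_h$. The third fact and (A.3) give $H_d(x)^2\ge h^{-1-c}$. The function $H_d^2$ is even and increases beyond its largest zero. Hence

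$$Q(\max|X_j|>x)\le C(J+1)L^2h^{1+c}\to0.$$

Now apply (A.2).

(b) Take $\max(1,\vartheta)<\vartheta'<\Lambda(\kappa)$. Use Lemma A.7 with $\psi=K_0(\cdot-2)$, drawing every $Z_B$ from the law of Lemma A.6 for $\vartheta'$. At $t_B=b/\ell+2$, the vector $w(t_B)$ is proportional to $\psi_B$ and is thus orthogonal to $\xi^\perp$. Hence $\tilde\zeta(t_B)=\{1+O(1/\ell)\}\bar Z_B$.

At least $c/h$ of the points $t_B$ lie in $\mathcal T$, and the corresponding $\bar Z_B$ are independent given $U$. The probability that none reaches $\vartheta'a_h$ is at most $\exp(-ch^{-c})$. Therefore $M_n^0>\vartheta a_h$ with probability tending to one. ∎

**Proof of Proposition 5.** Here let $\ell=n\tilde h$, and let $w_i$ be $\ell^{1/2}$ times the Nadaraya–Watson weights at $x$. These form a flat vector. Write $\hat m_p(i/n)-m(i/n)=b_i+\tilde e_i$, where $(\tilde e_i)$ is the spline projection of $(e_i)$. The $b_i$ are deterministic, and $\max|b_i|=O(N^{-p})$ by Lemma A.4 of CLWY. We have

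$$\ell^{1/2}(\hat\sigma^2_{\rm SK}-\tilde\sigma^2_{\rm K})(x)=\sum w_i(b_i+\tilde e_i)^2-2\sum w_ib_ie_i-2\sum w_i\tilde e_ie_i.$$

Let $\Xi=\sum\tilde e_i^2$. The errors are uncorrelated and the projection has rank at most $N+p$, so ${\rm E}_Q\Xi\le CN$. Thus $\Xi\le Nn^{c'}$ w.h.p., for any fixed $c'>0$.

The first sum is $O(\ell^{1/2}N^{-2p}+\ell^{-1/2}\Xi)$, which is $O(\tilde h^{1/2}+n^{c'}\ell^{-1/6})$ by (B5). The second is w.h.p. $O(N^{-p}L^{1/2})$, uniformly in $x$, by Lemma A.1(b).

For the third sum, Lemma A.1(b) bounds all partial sums of $w_ie_i$ by $CL^{1/2}$, uniformly in $x$. Let $\Xi_j$ be the part of $\Xi$ from the $j$-th knot interval. By equivalence of norms for polynomials of fixed degree, the supremum and total variation of $\tilde e$ on that interval are $O\{(N\Xi_j/n)^{1/2}\}$. A window meets $O(N\tilde h+1)$ knot intervals. Summation by parts and the Cauchy–Schwarz inequality bound the third sum by

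$$C\{L(N\tilde h+1)N\Xi/n\}^{1/2}\le C\{Ln^{c'}(\tilde h^2+n^{-1/3})\}^{1/2}.$$

All three bounds are $O(n^{-c})$ when $c'$ is small. ∎

**Proof of Theorem 1.** Direct calculation gives $G_h(u_\alpha)=1-\alpha+O(1/L)$. Let $\epsilon_n$ be the bound in Proposition 1, so that $L^{1/2}\epsilon_n=O(\rho_n)$. Part (a) is trivial for $k<L$. Otherwise it follows from Propositions 1 and 2 at $u=u_\alpha\pm\epsilon_n$. For (b), apply Propositions 1 and 3 with $\max(k,\lceil L\rceil)$ in place of $k$ and $u=u_\alpha+\epsilon_n$. ∎

**Proof of Theorem 2.** For $\kappa<1$, combine Propositions 1 and 4. For $\kappa\ge1$, part (a) follows by decreasing $k_n$, since $\Lambda(\kappa')\to1$ as $\kappa'\uparrow1$. Part (b) then holds for independent errors, by Propositions 1 and 2 with $A$ arbitrarily large in (3.1). ∎

**Proof of Theorem 3.** Put $\eta_i=(\varepsilon_i^2-1)(\mu_4-1)^{-1/2}$. Then

$$e_i^2=\sigma^2(i/n)+(\mu_4-1)^{1/2}\sigma^2(i/n)\eta_i$$

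is a model of the form (1.1) satisfying (A1)–(A5). If $(\varepsilon_i)$ is $k$-wise independent, so is $(\eta_i)$. Conversely, given a stationary $k$-wise independent sequence with the marginal law of $\eta_1$, draw each $\varepsilon_i$ independently from its conditional law given $\eta_i$. The result is stationary and $k$-wise independent with marginal $F$.

Propositions 1–4 therefore apply to $\tilde\sigma^2_{\rm K}$. By Proposition 5, the bound of Proposition 1 remains valid when $\tilde\sigma^2_{\rm K}$ is replaced by $\hat\sigma^2_{\rm SK}$. The proofs of Theorems 1 and 2 now apply unchanged. ∎
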